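\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\DeclareMathOperator{\pr}{\mathsf P}
\DeclareMathOperator{\M}{\mathsf E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathrm I}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\const}{\mathit{const}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Maximin power of goodness-of-fit tests in the errors-in-variables
model $AX=B$ for an arbitrary class of bounded designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test linearity in the functional errors-in-variables model $AX\approx B$. The error rows are independent, and their distributions are unknown and may differ. Their moments up to a fixed order, at least two, are those of a spherical normal law with unknown variance. The true input matrix is close to an arbitrary given set of nondegenerate matrices with bounded rows. Among all tests that keep their asymptotic level under such errors, we find the largest power that can be guaranteed against a given bounded continuous local alternative with normal errors. This power is determined by a minimax problem in which each row is predicted from the other noisy rows. One randomized test attains it for all values of the regression parameter and of the variance. We evaluate it for stationary ergodic inputs. For classes with convergent second moments, an entropy condition is necessary and sufficient for the power to equal, at every noise level, that of an oracle regression test.
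\end{abstract}

\section{Introduction}\label{s:1}

We deal with a system $AX\approx B$ of $m$ linear equations in which both matrices are measured with errors. The true input matrix $A^0$, called the \emph{design}, is unknown and nonrandom. We ask how well the linearity of the model can be checked when the distribution of the errors is unknown.

Goodness-of-fit tests for polynomial errors-in-variables models were proposed in \cite{chku,hallma}. For the model $AX\approx B$ with uncorrelated errors of equal variance, Kukush and Tsaregorodtsev \cite{kutsa} based a test on the mean of the total least squares (TLS) residuals and found its power at distance $m^{-1/2}$ from the null hypothesis. That power equals the level if, for instance, the design and the perturbation both average to zero. They proposed to look for a more powerful test, at the price of independence between the errors in $A$ and in $B$ and of exponential moments. This leaves open how much power is available at all.

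Efficiency bounds are known for the estimation of $X$ under normal errors. Nussbaum \cite{nuss} treated essentially unrestricted designs, and Bickel and Ritov \cite{biri} treated i.i.d.\ designs. Pfanzagl \cite{pfan} showed that a bound derived for i.i.d.\ nuisance parameters can fail for nonrandom ones. Strasser \cite{stra} recovered it, under additional conditions, for permutation-invariant estimators. These bounds disregard the order of the rows. But the order often carries information, as in the grouping method of Wald \cite{wald} and the lagged moments of Reiers{\o}l \cite{reie}.

In this paper, the knowledge about the design is an arbitrary set of nondegenerate matrices with bounded rows, enlarged by a vanishing neighborhood. The set need not be convex, symmetric, or stationary. The main result, Theorem~\ref{th:main}, gives the exact maximin power over this set, at normal errors, among all tests that are valid under moment conditions on the errors. An optimal test correlates each residual with an instrument. The instrument is a polynomial in the same row, of a degree fixed by the moment conditions, and its coefficients are predicted from the other rows. For i.i.d.\ designs and second-order conditions, the optimal noncentrality parameter is the one found in \cite{kutsa}. For classes of zero entropy with convergent second moments, it reaches the oracle value with no independence inside the rows and no exponential moments.

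As in the consistency theory of TLS \cite{skl}, the error rows need not be identically distributed, whereas in \cite{kutsa} they are i.i.d. Our test is valid in particular for i.i.d.\ errors, but our upper bound on the power uses the wider null hypothesis.

Several tools are borrowed. Optimal instruments go back at least to \cite{cham}, and leave-one-out instruments to \cite{aik}. Passing from an average guarantee to a short, reliable list follows the blowing-up method \cite{agk}. Decorrelation of a posterior law at a generic erasure rate is an idea of \cite{mont}. Rounding on a randomly shifted grid is taken from \cite{ilps}. Our central limit theorem is proved in the manner of second-order Poincar\'e inequalities \cite{chat}. The Hoeffding, bounded differences, Efron--Stein, and Fano inequalities and the variational formula for the Kullback--Leibler divergence can be found in \cite{blm}.

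Section~\ref{s:2} introduces the model and the prediction problem. The test is constructed in Section~\ref{s:3}. Section~\ref{s:4} contains the main theorem and its consequences, and Section~\ref{s:5} is a conclusion. All proofs are collected in the Appendix.

Vectors are columns. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_\op$ for the operator norm. A bar is an average over $i=1,\dots,m$. An array $Y=(y_1,\dots,y_m)$ without its $i$th row is $Y_{-i}$, and $d_H$ counts the rows in which two arrays differ. The probability measures on a compact set $K$ form the weakly compact space $\mathcal P(K)$. The standard normal distribution function is $\Phi$, and $\const$ stands for positive numbers that are free of $m$.

\section{Observation model and prediction problem}\label{s:2}

\subsection{The hypotheses}

The rows $c_i=(a_i^\top,b_i^\top)^\top\in\R^{n+d}$ of the data satisfy
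\begin{equation}\label{model}
a_i=a_i^0+\tilde a_i,\qquad
b_i=X^\top a_i^0+\frac{g(a_i^0)}{\sqrt m}+\tilde b_i,\qquad i=1,\dots,m,
\end{equation}
where $X\in\R^{n\times d}$. The null hypothesis is $g=0$. Fix a level $\alpha\in(0,1/2)$ and an integer $p\ge1$, and put $\ell=2p+3$. We use the following conditions.
\begin{enumerate}
\item[(i)] The errors $\tilde c_i=(\tilde a_i^\top,\tilde b_i^\top)^\top$ are independent, and their mixed moments of order at most $p+1$ are those of $N(0,\sigma^2\I_{n+d})$.
\item[(ii)] For a constant $c$, we have $\|X\|\le c$, $c^{-1}\le\sigma\le c$, $\max_i\M\|\tilde c_i\|^\ell\le c$, $\overline{\|a^0\|^\ell}\le c$, and $\overline{a^0a^{0\top}}\ge c^{-1}\I_n$.
\end{enumerate}
For $p=1$, condition (i) is the usual TLS assumption. For $p=2$, it adds the vanishing third moments required in \cite{kutsa}. Let $\mathcal N_m(c)$ be the set of models \eqref{model} with $g=0$ that satisfy (i) and (ii).

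\begin{defin}
A sequence $\varphi=(\varphi_m)$ of possibly randomized tests is \emph{valid} if, for every $c$, we have $\limsup_m\sup_{\mathcal N_m(c)}\M\varphi_m\le\alpha$.
\end{defin}

The alternative is described by a function $g$ and sets $\A_m$ of designs.
\begin{enumerate}
\item[(iii)] The function $g:\R^n\to\R^d$ is bounded and continuous.
\item[(iv)] The sets $\A_m\subset K^m$ are nonempty, where $K\subset\R^n$ is a closed ball centered at zero. For some $\kappa>0$ and all large $m$, every $\xi\in\A_m$ satisfies $\overline{\xi\xi^\top}\ge\kappa\I_n$.
\end{enumerate}
Let $\A_m^\delta$ consist of the designs $A^0$ such that $\overline{\|a^0-\xi\|^\ell}\le\delta$ for some $\xi\in\A_m$. The guaranteed power of a test is
\[
\mathrm{pow}_m(\varphi,\delta;X,\sigma)=\inf_{A^0\in\A_m^\delta}\M\varphi_m,
\]
where the expectation refers to \eqref{model} with i.i.d.\ errors $N(0,\sigma^2\I_{n+d})$.

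\subsection{Prediction from the other rows}

Put $Q=(\I_n+XX^\top)^{-1}$, $\Lambda=\sigma^2Q$, and $\Omega=\sigma^2(\I_d+X^\top X)$. The linear bijection
\begin{equation}\label{yr}
y_i=Q(a_i+Xb_i),\qquad r_i=\Omega^{-1/2}(b_i-X^\top a_i)
\end{equation}
transforms \eqref{model} into
\begin{equation}\label{model2}
y_i=a_i^0+\frac{QXg(a_i^0)}{\sqrt m}+z_i,\qquad
r_i=\frac{\Omega^{-1/2}g(a_i^0)}{\sqrt m}+w_i .
\end{equation}
For normal errors, $z_i\sim N(0,\Lambda)$ and $w_i\sim N(0,\I_d)$ are independent. Condition (i) says that $(z_i,w_i)$ has the same moments as in the normal case up to order $p+1$.

Let $P(y)\in\R^q$ be the vector of all monomials of degree at most $p$. For $H\in\R^{n\times d}$, $v\in\R^{d\times q}$, and $z\sim N(0,\Lambda)$, define
\begin{align}
f_H(a)&=\Omega^{-1/2}\bigl(g(a)-H^\top a\bigr),\notag\\
\gamma_H(v,a)&=\|f_H(a)\|^2-\M\|f_H(a)-vP(a+z)\|^2.\label{gain}
\end{align}
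The gain $\gamma_H$ is concave in $v$ and affine in $H$. The matrix $H$ will account for a local change of the unknown $X$.

Consider the auxiliary experiment $y_i=\xi_i+z_i$, where $\xi\in K^m$ and the $z_i$ are i.i.d.\ $N(0,\Lambda)$. A \emph{rule} is a bounded measurable map $\theta(Y)=(\theta_1,\dots,\theta_m)$ such that $\theta_i$ depends only on $Y_{-i}$.

\begin{defin}
The \emph{prediction value} $\tau_p=\tau_p(X,\sigma)\ge0$ is given by
\begin{gather}
J_m^\delta(H)=\sup_\theta\ \inf_{\xi\in\A_m^\delta\cap K^m}\
\frac1m\sum_{i=1}^m\M\gamma_H\bigl(\theta_i(Y),\xi_i\bigr),\label{Jm}\\
J(H)=\lim_{\delta\downarrow0}\liminf_{m\to\infty}J_m^\delta(H),\qquad
\tau_p^2=\inf_H J(H).\notag
\end{gather}
\end{defin}

For $G\in\mathcal P(K)$, put $\iota_H(G)=\max_v\int\gamma_H(v,a)\,G(da)$. If $a\sim G$, then $\iota_H(G)$ is the squared $L^2$-norm of the projection of $f_H(a)$ onto the polynomials of degree at most $p$ in $a+z$. This function of $G$ is convex and continuous.

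\begin{lemma}\label{l:dual}
Assume {\rm(iii)} and {\rm(iv)}, and let $H$ range over a bounded set. The supremum in \eqref{Jm} is attained by a rule whose components lie in a ball $\Theta$ that is free of $m$, $\delta$, and $H$. Moreover,
\begin{equation}\label{dual}
J_m^\delta(H)=\inf\ \frac1m\sum_{i=1}^m\M\iota_H(G_i),
\end{equation}
where the infimum is over finitely supported prior laws of $\xi$ on $\A_m^\delta\cap K^m$, and $G_i$ is the conditional law of $\xi_i$ given $Y_{-i}$.
\end{lemma}

\section{Construction of the goodness-of-fit test}\label{s:3}

\subsection{Stable rules}

An optimal rule may react strongly to a few rows, and a statistic based on it need not be asymptotically normal. We first replace it by a more regular one.

By a \emph{partition} of $\R^n$ we mean the dyadic cubes of side $2^{-j}$ in $[-j,j)^n$ together with the rest of the space, for some $j\ge1$. Label its cells $0,1,\dots$, let $x_i$ be the label of the cell containing $y_i$, and put $x=(x_1,\dots,x_m)$.

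\begin{defin}
A sequence of rules is \emph{Lipschitz} if, for a fixed partition and a constant $L$, the rules are functions of $x$ and
\begin{equation}\label{lip}
\max_i\|\theta_i(x)\|\le L,\qquad
\sum_{i=1}^m\|\theta_i(x)-\theta_i(x')\|^2\le L\,d_H(x,x').
\end{equation}
It is \emph{stable} if, in addition, the indices are split into a fixed number of folds and no $\theta_i$ depends on the rows of its own fold. A \emph{randomized} stable rule and its folds are drawn independently of the data, with a fixed partition and fixed constants.
\end{defin}

To \emph{thin} a design at rate $\nu$ is to replace each row by zero independently with probability $\nu$. Let $Y^\nu$ denote the data of the auxiliary experiment with the thinned design.

\begin{thm}\label{th:stab}
Let $\Lambda$ be any positive definite matrix, $\Theta$ a closed ball, and $\mathcal H$ a closed cube or a point. Let $\gamma_H(v,a)$ be any polynomial in $(H,v)$, affine in $H$ and concave in $v$, whose coefficients are continuous in $a\in K$. Fix $\eps>0$ and an integer $k\ge3$, and put $\nu=2/k$. For arbitrary rules $\theta^H$ with components in $\Theta$, set
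\[
U^*(\xi)=\inf_{H\in\mathcal H}\frac1m\sum_{i=1}^m\M\gamma_H\bigl(\theta_i^H(Y^\nu),\xi_i\bigr).
\]
Then there is a randomized stable rule $\hat\theta$ with components in $\Theta$ such that
\[
\sup_{\xi\in K^m}\pr\Bigl\{\min_{H\in\mathcal H}\frac1m\sum_{i=1}^m
\gamma_H\bigl(\hat\theta_i(Y),\xi_i\bigr)<U^*(\xi)-\eps\Bigr\}\to0 .
\]
\end{thm}

Fix $\nu_0\in(0,1)$. Put $\mathsf Nh(x)=\M h(x')$, where $x'$ is obtained by replacing each label, independently with probability $\nu_0$, by a uniformly distributed one. If $\hat\theta$ is stable, we call $\mathsf N^2\hat\theta$ a \emph{smoothed} rule. By coupling, it is stable with the same constants, and
\begin{equation}\label{smooth}
\|\mathsf N^2\hat\theta(x)-\hat\theta(x)\|^2\le2L\nu_0m.
\end{equation}
Write $x^{i\to s}$ for $x$ with the $i$th label replaced by $s$.

\begin{lemma}\label{l:clt}
Let $\theta$ be a smoothed rule. Let the pairs $(x_i,\eta_i)$ be independent, with $\M\eta_i=0$ and $\M\overline{\|\eta\|^{2+\epsilon}}=O(1)$ for some $\epsilon>0$. Put
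\begin{gather*}
t_i=\langle\theta_i(x),\eta_i\rangle,\qquad
t_i^*=\sum_{j=1}^m\bigl\langle\theta_j(x)-\theta_j(x^{i\to0}),\eta_j\bigr\rangle,\\
T=\sqrt m\,\bar t,\qquad \Gamma=\overline{t(t+t^*)},\qquad \varsigma_m^2=\M T^2 .
\end{gather*}
Then $\varsigma_m=O(1)$, $\M|\Gamma-\varsigma_m^2|\to0$, and $\M e^{\mathrm iuT}-e^{-u^2\varsigma_m^2/2}\to0$ for every real $u$.
\end{lemma}

\subsection{The test statistic}

Let $\hat X$ be the TLS estimator, and let $\hat\sigma^2$ be the least eigenvalue of $\overline{cc^\top}$. Round $(\hat X,\hat\sigma)$ to the nearest point $(X_*,\sigma_*)$ of a cubic grid with mesh $m^{-1/3}$ and a uniformly distributed shift. Compute $\Lambda_*$, $\Omega_*$, and the variables \eqref{yr} with the rounded values. For a smoothed rule $\theta$, put
\begin{gather*}
\hat D=\frac1m\sum_{i=1}^m\theta_i(x)\bigl(P(y_i)y_i^\top-P'(y_i)\Lambda_*\bigr),\qquad
\hat V=\overline{yy^\top}-\Lambda_*,\\
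\psi_i^0=\theta_i(x)P(y_i),\qquad
\hat\psi_i=\psi_i^0-\hat D\hat V^{-1}y_i,
\end{gather*}
where $P'$ is the Jacobian matrix of $P$. The subtracted term removes the effect of estimating $X$. Define
\begin{gather*}
S=\frac1{\sqrt m}\sum_{i=1}^m\hat\psi_i^\top r_i,\\
\hat\Gamma=\frac1m\sum_{i=1}^m\hat\psi_i^\top r_i
\Bigl(\hat\psi_i^\top r_i+\sum_{j=1}^m r_j^\top\bigl(\theta_j(x)-\theta_j(x^{i\to0})\bigr)P(y_j)\Bigr).
\end{gather*}
For a fixed $\eps_0>0$, the null hypothesis is rejected if all these quantities are defined and
\begin{equation}\label{test}
S>\Phi^{-1}(1-\alpha)\,\max(\hat\Gamma,\eps_0)^{1/2}.
\end{equation}

\begin{thm}\label{th:valid}
For every smoothed rule, randomized or not, test \eqref{test} is valid.
\end{thm}

In particular, the level is kept even if the design is far from $\A_m$.

\section{Power of the test}\label{s:4}

\subsection{The maximin power}

Put $\beta(\tau)=\Phi(\tau+\Phi^{-1}(\alpha))$.

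\begin{thm}\label{th:main}
Assume {\rm(iii)} and {\rm(iv)}.
\begin{enumerate}
\item[\rm(a)] For every sequence $\delta_m\to0$, there is a valid test $\varphi$ such that, for all $X$ and $\sigma$,
\[
\liminf_{m\to\infty}\mathrm{pow}_m(\varphi,\delta_m;X,\sigma)\ge\beta\bigl(\tau_p(X,\sigma)\bigr).
\]
\item[\rm(b)] For every $X$ and $\sigma$, there is a sequence $\delta_m\to0$ such that, for all valid tests $\varphi$,
\[
\liminf_{m\to\infty}\mathrm{pow}_m(\varphi,\delta_m;X,\sigma)\le\beta\bigl(\tau_p(X,\sigma)\bigr).
\]
\end{enumerate}
\end{thm}

Statement (b) persists when $\delta_m$ is increased. So, if the neighborhoods shrink slowly enough, the maximin power is exactly $\beta(\tau_p)$. A valid test with guaranteed power above its level then exists if and only if $\tau_p>0$.

\subsection{Stationary designs}

Let $(\xi_i)_{i\in\mathbb Z}$ be a stationary ergodic process in $K$ with nonsingular $\M\xi_0\xi_0^\top$. Call the sets $\A_m$ \emph{typical} if they have two properties. First, $\pr\{(\xi_1,\dots,\xi_m)\in\A_m\}\to1$. Second, the sliding average of every continuous function of finitely many consecutive rows tends to its stationary mean uniformly on $\A_m$. Such sets exist by the ergodic theorem.

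\begin{thm}\label{th:stat}
Assume {\rm(iii)}. For typical sets, $\tau_p^2=\inf_H\M\iota_H(G_0)$, where $G_0$ is the conditional law of $\xi_0$ given $\xi_j+z_j$, $j\ne0$.
\end{thm}

\begin{rem}\label{r:iid}
For an i.i.d.\ process, $G_0$ is the marginal law. Then $\tau_p$ is the norm of the projection of $\Omega^{-1/2}g(\xi_0)$ onto those polynomials of degree at most $p$ in $y_0$ that are orthogonal to $\xi_0$. Let $\mu=\M\xi_0$ and $V=\M\xi_0\xi_0^\top$. For $p=1$, these polynomials are the multiples of $\psi=1-\mu^\top V^{-1}y_0$. Hence
\[
\tau_1^2=C_T^\top\Sigma_T^{-1}C_T,\qquad
C_T=\M g(\xi_0)(1-\mu^\top V^{-1}\xi_0),\qquad \Sigma_T=\Omega\,\M\psi^2 .
\]
Thus $\tau_1$ is the noncentrality parameter of \cite[Theorem~18]{kutsa} at normal errors. The test of \cite{kutsa} is a chi-squared test, while ours is directed at $g$.
\end{rem}

\subsection{Oracle power and entropy}

\begin{enumerate}
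\item[(v)] The averages $\overline{\xi\xi^\top}$, $\overline{\xi g(\xi)^\top}$, and $\overline{g(\xi)g(\xi)^\top}$ converge, uniformly in $\xi\in\A_m$, to fixed limits, denoted by $M(\cdot)$.
\end{enumerate}
Put
\[
H_0=M(\xi\xi^\top)^{-1}M(\xi g^\top),\qquad g^\perp(a)=g(a)-H_0^\top a,\qquad
\tau_*^2=M\bigl(\|\Omega^{-1/2}g^\perp\|^2\bigr).
\]
We call $\beta(\tau_*)$ the oracle power. It is the power of the usual one-sided test in a regression with observed regressors and normal errors with covariance $\Omega$. Let $N_m(\eps)$ be the least number of balls of radius $\eps\sqrt m$ that cover the set $\{(g^\perp(\xi_i))_{i\le m}:\xi\in\A_m\}$.

\begin{thm}\label{th:ent}
Assume {\rm(iii)--(v)}, and fix $p\ge1$ and $X$. Then $\tau_p\le\tau_*$. Equality holds for all $\sigma>0$ if and only if $\log N_m(\eps)=o(m)$ for every $\eps>0$.
\end{thm}

For example, let $n=d=1$, let the designs be asymptotically uniform on $[-1,1]$, and let $g$ coincide there with the third Legendre polynomial. For typical i.i.d.\ designs, Remark~\ref{r:iid} gives $\tau_1=\tau_2=0$. For increasing designs with the same limiting distribution, Theorem~\ref{th:ent} gives $\tau_1=\tau_*>0$.

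\section{Conclusion}\label{s:5}

For any class of bounded nondegenerate designs, we found the maximin local power, at normal errors, of tests of linearity that are valid under moment conditions. Knowledge of $p+1$ moments allows a row to enter its own instrument through a polynomial of degree $p$. All further power comes from predicting that row from the others.

Two questions remain open. If validity is required only for identically distributed errors, the maximin power may be larger, and we have not determined it. Also, the rule of Theorem~\ref{th:stab} is obtained by an exhaustive search, so it would be useful to know which classes admit fast optimal rules.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{lemma}\label{l:conc}
Let $u=(u_1,\dots,u_m)$ have independent components.
\begin{enumerate}
\item[\rm(a)] If $|h(u)-h(u')|^2\le L\,d_H(u,u')$, then $\var h\le2L\sqrt m$.
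\item[\rm(b)] Let $\rho(u)$ satisfy \eqref{lip} with $u$ in place of $x$, and let $\chi_i=\chi_i(u_i)$ satisfy $\M\overline{\|\chi\|^2}\le L$. Then $Z=\overline{\langle\rho,\chi\rangle}$ satisfies $\M|Z-\M Z|\le\const\cdot m^{-1/8}$, with a constant depending only on $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $h_0$ be a median of $h$, and let $\phi(u)$ be the distance $d_H$ from $u$ to $\{h\le h_0\}$. By bounded differences, $\var\phi\le m/4$. Since $\pr\{\phi=0\}\ge1/2$, we get $\M\phi\le\sqrt m$. Now $(h-h_0)_+^2\le L\phi$, and the negative part is treated in the same way.

(b) Replace $\chi_i$ by zero if its norm exceeds $R=m^{1/8}$. This changes $Z$ by $O(1/R)$ in $L^1$. The new $Z$ satisfies the assumption of (a) with constant $O(R^2/m)$.
\end{proof}

\begin{lemma}\label{l:mix}
Let $U$ and $\tilde U$ be random vectors and $\mathcal F$ a $\sigma$-field, all depending on $m$. Let $W$ be a standard normal vector independent of them. Denote by $\mathrm{TV}(U,\tilde U)$ the expected total variation distance between the laws of $U+W$ and $\tilde U+W$ given $\mathcal F$.
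\begin{enumerate}
\item[\rm(a)] $\mathrm{TV}(U,\tilde U)\le\M\|U-\tilde U\|$.
\item[\rm(b)] Let $\tilde U=\M(U|\mathcal F)$, and let $U'$ be a conditionally independent copy of $U$. If $\M\|U\|^2=O(1)$ and $\langle U-\tilde U,U'-\tilde U\rangle\to0$ in probability, then $\mathrm{TV}(U,\tilde U)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (a) holds for nonrandom vectors and extends by convexity. For (b), let $Z$ equal $U-\tilde U$ if $\|U-\tilde U\|\le R$, and zero otherwise. Define $Z'$ similarly. The truncation costs $O(R^{-2})$. The conditional chi-squared divergence of $Z+W$ from $W$ is $\M(e^{\langle Z,Z'\rangle}|\mathcal F)-1$, and its mean tends to zero by bounded convergence. Let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:dual}]
The matrices $\M P(a+z)P(a+z)^\top$, $a\in K$, are uniformly positive definite. Hence the maximizers in the definition of $\iota_H(G)$ lie in one ball $\Theta$. Under a prior law, the best average gain is $m^{-1}\sum_i\M\iota_H(G_i)$, whether or not the rules are restricted to $\Theta$. The restricted rules form a convex, weakly compact subset of $L^2$ of a normal measure. The expected gain is concave and weakly upper semicontinuous on this set, and it is affine in the prior. The minimax theorem \cite{sion} gives \eqref{dual} for restricted rules, with the supremum attained. An unrestricted rule cannot exceed the right-hand side of \eqref{dual}.
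\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stab}]
Let $\eps\le1$. We prove the statement with $9\eps$ in place of $\eps$. All constants are free of $\xi$ and of the rules $\theta^H$.

Assign the indices independently and uniformly to $k$ folds. We construct $\hat\theta_i$ for $i$ in one fold $F$. Let $F'$ be the next fold in cyclic order, and let $E=F\cup F'$. Put $\omega_i=*$ for $i\in E$ and $\omega_i=x_i$ otherwise. For $v\in\Theta^m$, define
\[
U_E(v,H)=\frac1{\nu m}\sum_{i\in E}\gamma_H(v_i,\xi_i),\qquad
U_F(v,H)=\frac km\sum_{i\in F}\gamma_H(v_i,\xi_i).
\]

\emph{Step 1: estimating the gain.}
The functions $a\mapsto\pr\{a+z\in C\}$, with $C$ a dyadic cube, span a dense subspace of the continuous functions on $K$. Indeed, a signed measure annihilating them has zero convolution with a normal law, so it is zero. Approximating the coefficients of $\gamma$, we obtain a bounded function $\hat\gamma_H(v,y)$, affine in $H$ and constant in $y$ on the cells of some partition, such that
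\[
|\M\hat\gamma_H(v,a+z)-\gamma_H(v,a)|\le\nu\eps\quad\text{on }\mathcal H\times\Theta\times K.
\]
Only refinements of this partition are used below. Put $\hat U(v,H)=km^{-1}\sum_{i\in F'}\hat\gamma_H(v_i,y_i)$.

Given $\omega$, the indices in $E$ fall independently into $F$ or $F'$, and their rows keep their original laws. Apply Hoeffding's inequality at the vertices of $\mathcal H$. For fixed $v$,
\begin{equation}\label{hoef}
\max_H|U_F-U_E|\le\eps,\qquad\max_H|\hat U-U_E|\le2\eps,
\end{equation}
except with conditional probability $\const\cdot e^{-c_1m}$. The number $c_1>0$ does not depend on the refinement.

\emph{Step 2: a short list of candidates.}
Choose a finite set $\mathcal H_0\subset\mathcal H$ such that each $\gamma_H$ is uniformly within $\nu\eps$ of some $\gamma_{H'}$, $H'\in\mathcal H_0$. Put $c_0=2\sup|\gamma|+1$ and $\lambda=c_1/(4c_0|\mathcal H_0|)$.

Let $\mathsf K(*,\cdot)=N(0,\Lambda)$. For a label $s$, let $\mathsf K(s,\cdot)$ be the mixture, with weights $1-\pi$ and $\pi$, of $N(0,\Lambda)$ conditioned on the cell $s$ and of $N(0,\Lambda)$ itself. These finitely many laws have bounded density ratios. Write $\mathsf K(\omega,\cdot)$ for their product over the rows.

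Realize $Y^\nu$ by replacing the rows in $E$ with fresh noise. For $i\notin E$, consider the mean Kullback--Leibler divergence of the law of $y_i$ given $x_i$ from $\mathsf K(x_i,\cdot)$. By the chain rule, it is at most $-\log(1-\pi)$ plus the amount by which quantization decreases the divergence of $N(\xi_i,\Lambda)$ from $N(0,\Lambda)$. That amount decreases to zero under refinement, uniformly on $K$ by Dini's theorem. We therefore fix $\pi>0$ and the partition so that the mean divergence of the law of $Y^\nu$ given $\omega$ from $\mathsf K(\omega,\cdot)$ is at most $\lambda\nu m\eps/2$.

For $H\in\mathcal H_0$, put
\[
\Xi(\omega)=\log\int\exp\bigl\{\lambda\nu m\,U_E(\theta^H(Y'),H)\bigr\}\,\mathsf K(\omega,dY').
\]
The variable $\theta_i^H(Y^\nu)$ is independent of the event $\{i\in E\}$, so $\M U_E(\theta^H(Y^\nu),H)\ge U^*$. The variational formula for the divergence gives $\M\Xi\ge\lambda\nu m(U^*-\eps/2)$. The function $\Xi$ has bounded differences in the independent variables $\omega_i$. Hence $\Xi\ge\lambda\nu m(U^*-\eps)$, except with exponentially small probability. On this event, for large $m$,
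\begin{equation}\label{hit}
\mathsf K\bigl(\omega,\{Y':U_E(\theta^H(Y'),H)\ge U^*-2\eps\}\bigr)\ge\tfrac12e^{-c_0\lambda m},
\end{equation}
because the complementary set contributes at most one half of the integral.

As a part of the randomization, draw $\lceil e^{2c_0\lambda m}\rceil$ independent arrays $Y'$ from $\mathsf K(\omega,\cdot)$ for every possible $\omega$ and every $H\in\mathcal H_0$. Call the arrays $\theta^H(Y')$ candidates for $H$. By \eqref{hit}, except with exponentially small probability, every $H\in\mathcal H_0$ has a candidate with $U_E\ge U^*-2\eps$. By the minimax theorem, some convex combination $v$ of these $|\mathcal H_0|$ candidates then satisfies $\min_{H\in\mathcal H}U_E(v,H)\ge U^*-3\eps$. Restricting the weights to a fixed, sufficiently fine grid costs another $\eps$. The list of all such combinations, with one candidate for each $H\in\mathcal H_0$, has at most $\const\cdot e^{c_1m/2}$ members.

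\emph{Step 3: selection.}
Choose the member of the list that maximizes $\min_H\hat U$, and let $v(x)$ be its restriction to $F$. It does not depend on the rows in $F$. By \eqref{hoef} and the union bound, there is $c_2>0$ such that, for large $m$, with probability at least $1-e^{-2c_2m}$ the array $v(x)$ belongs to the closed convex set
\[
\mathcal G=\bigl\{v\in\Theta^F:\ \min_HU_F(v,H)\ge U^*-9\eps\bigr\}.
\]

\emph{Step 4: stabilization.}
Condition on the folds and on all the draws. Outside an event of probability $e^{-c_2m}$, the set $\mathcal B=\{x:v(x)\notin\mathcal G\}$ has conditional probability at most $e^{-c_2m}$. Every label has probability at least some $\pi_0>0$, uniformly on $K$. Therefore
\[
\pr\{d_H(x,\mathcal B)\le c_3m\}\le e^{-c_2m}\sum_{j\le c_3m}\binom mj\pi_0^{-j}\to0
\]
for a small $c_3>0$. Let $o_t(x)$ and $R_t(x)$ be the center and the radius of the smallest ball containing $\{v(x'):d_H(x,x')\le t\}$. Define
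\[
(\hat\theta_i(x))_{i\in F}=\frac1{c_3m}\int_0^{c_3m}o_t(x)\,dt .
\]
The center lies in the convex hull of the enclosed set. So this array belongs to $\mathcal G$ whenever $d_H(x,\mathcal B)>c_3m$.

If one set contains another, then the squared distance between their centers is at most the difference of their squared radii. This follows from the strong convexity of $o\mapsto\max_v\|v-o\|^2$. With $j=d_H(x,x')$, comparison of both centers with $o_{t+j}(x')$ gives
\[
\|o_t(x)-o_t(x')\|^2\le2\bigl(R_{t+2j}^2(x)-R_t^2(x)\bigr)+2\bigl(R_{t+j}^2(x')-R_t^2(x')\bigr).
\]
The radii increase in $t$, and $R_t^2\le m\,(\operatorname{diam}\Theta)^2$. So the integral of the right-hand side over $t$ is at most $6jm\,(\operatorname{diam}\Theta)^2$. Jensen's inequality yields \eqref{lip} on $F$. It remains to carry out the construction for all $k$ folds and to average the inequalities defining $\mathcal G$.
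\end{proof}

\begin{proof}[Proof of Lemma \ref{l:clt}]
\emph{Step 1: differences of the rule.}
Put $D_{is}h(x)=h(x^{i\to s})-h(x^{i\to0})$, and let $Dh$ be the vector of these differences. With $x'$ as in the definition of $\mathsf N$, we have $D_{is}\mathsf Nh(x)=\M h(x')\chi_{is}$, where $\chi_{is}$ is a bounded centered function of $x_i'$. Bessel's inequality and a direct computation give
\begin{equation}\label{bessel}
\|D\mathsf Nh(x)\|^2\le\const\cdot\var h(x'),\qquad D\mathsf Nh=(1-\nu_0)\mathsf NDh .
\end{equation}
Let $\theta=\mathsf N\theta^1$ with $\theta^1=\mathsf N\hat\theta$. Let $e$ run over the scalar entries of the array $\theta$. Let $\mathsf J$ be the matrix with rows $(D\theta_e)^\top$, and let $B_e=(D_{is}D_{i's'}\theta_e)$, which is a symmetric matrix. Apply \eqref{bessel} to single entries and, using Lemma~\ref{l:conc}(a), to linear combinations of entries with a unit vector of coefficients. We get
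\begin{equation}\label{J}
\|D\theta_e\|^2\le\const,\qquad\|\mathsf J\|_\op^2\le\const\sqrt m,
\end{equation}
and the same bounds for $\theta^1$. For a fixed vector $u$, \eqref{bessel} also gives $\|B_eu\|^2\le\const\cdot\mathsf N[(u^\top D\theta^1_e)^2]$. Summing over a basis of vectors $u$, or over $e$, we obtain
\begin{equation}\label{B}
\tr B_e^2\le\const,\qquad\Bigl\|\sum_eB_e^2\Bigr\|_\op\le\const\sqrt m .
\end{equation}

\emph{Step 2: truncation.}
Put $\mathbf p=\mathsf J^\top\eta$, so that $t_i^*=\mathbf p_{ix_i}$. Given the rows outside a fold, the contribution of that fold to $T$ or to $\mathbf p$ is a sum of independent centered terms. Hence
\begin{equation}\label{fold}
\M T^2+m^{-1}\M\|\mathbf p\|^2\le\const\cdot\M\overline{\|\eta\|^2}.
\end{equation}
Truncating and recentering the $\eta_i$ therefore changes $T$ in $L^2$ and $\Gamma$ in $L^1$ by arbitrarily small amounts, uniformly in $m$. We may assume that the $\eta_i$ are uniformly bounded.

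\emph{Step 3: concentration of $\Gamma$.}
By Lemma~\ref{l:conc}(a), $\var\overline{t^2}\to0$. Next, $m\,\overline{tt^*}=\mathbf p^\top\mathbf u$, where $\mathbf u_{is}=t_i\mathbf 1\{x_i=s\}$.

Put $\mathsf B=\sum_e\eta_eB_e$. Split this sum into finitely many parts according to the fold and the position of the entry within $\theta_i$. In each part, the $\eta_e$ are independent and centered given the other folds. Expanding the trace of the fourth power and using $|\tr(B_eB_{e'})^2|\le\tr B_e^2B_{e'}^2$, we get from \eqref{B}
\[
\M\|\mathsf B\|_\op^4\le\const\cdot\M\tr\Bigl(\sum_eB_e^2\Bigr)^2=O(m^{3/2}),\qquad
\M\|\mathsf B\|^2=O(m).
\]
Resample row $l$, and mark the new quantities by primes. Let $\mathbf e_l$ be the difference of the basis vectors with indices $(l,x_l')$ and $(l,x_l)$. Since $\theta_l$ is free of $x_l$,
\begin{gather*}
\mathbf p'-\mathbf p=\mathsf B\mathbf e_l+\mathsf J^\top(\eta'-\eta),\qquad
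\|\mathbf u'-\mathbf u\|\le\const,\\
\mathbf p^\top(\mathbf u'-\mathbf u)=\mathbf v^\top\mathsf J\mathbf e_l+O\bigl(\max_s|\mathbf p_{ls}|\bigr),
\end{gather*}
where $\mathbf v=(t_i^*\eta_i)_{i\le m}$. Consequently, the sum over $l$ of $(\mathbf p'^\top\mathbf u'-\mathbf p^\top\mathbf u)^2$ is at most a constant times
\[
\|\mathsf B\mathbf u\|^2+\|\mathsf J\mathbf u\|^2+\|\mathsf J^\top\mathbf v\|^2
+\|\mathbf p\|^2+\|\mathsf B\|^2+\|\mathsf J\|^2 .
\]
Here $\|\mathbf u\|^2=O(m)$ and $\M\|\mathbf v\|^2=O(m)$, so the expectation is $O(m^{7/4})$. The Efron--Stein inequality gives $\var\overline{tt^*}=O(m^{-1/4})$.

\emph{Step 4: normality.}
The variable $T_i=T-(t_i+t_i^*)/\sqrt m$ does not depend on row $i$, and $t_i$ is centered given the other rows. Thus $\M t_iT_i=0$, which gives $\M\Gamma=\varsigma_m^2$. Also $\M t_ie^{\mathrm iuT_i}=0$. Taylor's formula and \eqref{fold} yield
\[
\M Te^{\mathrm iuT}=\mathrm iu\,\M\Gamma e^{\mathrm iuT}+O(u^2m^{-1/2}).
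\]
So the characteristic function $\phi$ of $T$ satisfies $\phi'(u)=-u\varsigma_m^2\phi(u)+o(1)$ locally uniformly. Integration completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:valid}]
Take any sequence of models satisfying (i) and (ii) with a fixed $c$. For later use, we allow any $g$ satisfying (iii). By Chebyshev's inequality,
\[
\overline{cc^\top}=[\I_n\ X]^\top\,\overline{a^0a^{0\top}}\,[\I_n\ X]+\sigma^2\I_{n+d}+O_p(m^{-1/2}).
\]
The first matrix on the right has $n$ eigenvalues bounded away from zero, and its kernel is spanned by the columns of $[X^\top\ {-\I_d}]^\top$. The TLS estimator is read off in the same way from the eigenvectors for the $d$ least eigenvalues of $\overline{cc^\top}$. Hence $(\hat X,\hat\sigma)=(X,\sigma)+O_p(m^{-1/2})$.

Put $h=m^{-1/3}$. With probability tending to one, $(X_*,\sigma_*)$ equals the rounded value of $(X,\sigma)$. We replace it by that value and condition on the grid and on the rule. Then $(X_*,\sigma_*)$ is nonrandom and within $O(h)$ of $(X,\sigma)$. We have $y_i=\M y_i+z_i$ and $r_i=\M r_i+w_i$, where
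\begin{gather*}
\M r_i=\Omega_*^{-1/2}\bigl((X-X_*)^\top a_i^0+m^{-1/2}g(a_i^0)\bigr),\\
\|\M y_i-a_i^0\|+\|\M r_i\|\le\const\cdot h(1+\|a_i^0\|).
\end{gather*}
Up to order $p+1$, the moments of $(z_i,w_i)$ are those of two independent centered normal vectors, and $\cov z_i=\Lambda_*+O(h)$. Therefore $\eta_i=w_iP(y_i)^\top$ and $P(y_i)z_i^\top-P'(y_i)\cov z_i$ are centered. Their average moments of order $\ell/(p+1)>2$ are bounded. By \eqref{fold},
\[
\hat D=\overline{\psi^0a^{0\top}}+O_p(h),\qquad
\hat V=\overline{ya^{0\top}}+O_p(h)=\overline{a^0a^{0\top}}+O_p(h).
\]
Hence $\overline{\hat\psi a^{0\top}}=O_p(h)$, and the difference $X-X_*$ contributes $O_p(\sqrt m\,h^2)=o_p(1)$ to $S$.

By Lemma~\ref{l:conc}(b), $\hat D\hat V^{-1}=C_m+o_p(1)$, where
\[
C_m=\bigl(\M\overline{\psi^0a^{0\top}}\bigr)\bigl(\overline{a^0a^{0\top}}\bigr)^{-1}=O(1).
\]
The instruments $\psi_i=\psi_i^0-C_my_i$ again correspond to a smoothed rule. Let $T$, $\Gamma$, and $\varsigma_m$ be the quantities of Lemma~\ref{l:clt} for that rule. Lemma~\ref{l:conc}(b) gives
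\begin{equation}\label{exp}
S=T+\mu_m+o_p(1),\qquad\mu_m=\M\overline{\psi^\top\Omega_*^{-1/2}g(a^0)} .
\end{equation}
Replacing $w_i$ by $r_i$ changes the array $\eta$ by $O_p(mh^2)$ in squared norm. By \eqref{J}, it changes $(t_i^*)$ by $O_p(m^{3/2}h^2)=o_p(m)$ in squared norm. Also $\sum_i(\hat\psi_i^\top r_i-t_i)^2=o_p(m)$. Thus
\begin{equation}\label{expv}
\hat\Gamma=\Gamma+o_p(1)=\varsigma_m^2+o_p(1).
\end{equation}
Under the null hypothesis, $\mu_m=0$. Along any subsequence on which $\varsigma_m$ converges, Lemma~\ref{l:clt} shows that the limiting probability of \eqref{test} is at most $\alpha$. The sequences of models, grids, and rules were arbitrary, so the bound is uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
\emph{Step 1: a test for one parameter value.}
Fix $(X,\sigma)$ and $\beta'<\beta(\tau_p)$. We find a valid test whose power has lower limit greater than $\beta'$ along all sequences $(X_m,\sigma_m)\to(X,\sigma)$ and $A^0\in\A_m^{\delta_m}$. If $\tau_p=0$, take the constant test $\alpha$.

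Otherwise, take a small $\eps>0$ and $\mathcal H=[-1/\eps,1/\eps]^{n\times d}$. By Lemma~\ref{l:dual}, the functions $J_m^\delta$ are uniformly Lipschitz on $\mathcal H$. So, for some $\delta>0$ and all large $m$, we have $J_m^\delta\ge\tau_p^2-\eps$ on $\mathcal H$. Let $\theta^H$ be the optimal rules. For large $k$, a design from $\A_m$ thinned at rate $2/k$ lies in $\A_m^\delta$ with probability tending to one, and the thinned rows affect the average gain by $O(1/k)$. We can thus ensure $U^*\ge\tau_p^2-2\eps$ on $\A_m$. Apply Theorem~\ref{th:stab}, and smooth the resulting rule with $\nu_0$ so small that, by \eqref{smooth}, the gain changes by at most $\eps$. Use this rule in \eqref{test}.

Let $\xi\in\A_m$ satisfy $\overline{\|a^0-\xi\|^\ell}\le\delta_m$. The variables $y_i$ of the preceding proof can be coupled with the data $y_i'$ of the auxiliary experiment for $\xi$ so that $\M\overline{\|y-y'\|^\ell}\to0$. The expected number of differing labels is then $o(m)$. By \eqref{lip} and H\"older's inequality, the two arrays of instruments $\psi^0$ differ by $o(1)$ in mean square. Hence, with probability tending to one over the randomization, the conditional expectations satisfy
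\[
2\M\overline{\psi^{0\top}f_H(a^0)}-\M\overline{\|\psi^0\|^2}\ge\tau_p^2-5\eps
\quad\text{for all }H\in\mathcal H .
\]
The choice $H=0$ bounds $\M\overline{\|\psi^0\|^2}$ by a constant free of $\eps$. Minimizing over $\mathcal H$ then gives $C_m=O(\eps)$.

For normal errors, $(w_i)$ is independent of $Y$, so $\varsigma_m^2=\M\overline{\|\psi\|^2}+o(1)$. It follows that $2\mu_m-\varsigma_m^2\ge\tau_p^2-O(\eps)$. Since $\mu_m\le\const\cdot\varsigma_m+o(1)$, the numbers $\varsigma_m^2$ are bounded away from zero, and we take $\eps_0$ below that bound. Moreover, $\mu_m>0$ and $\mu_m^2/\varsigma_m^2\ge2\mu_m-\varsigma_m^2$. By \eqref{exp} and \eqref{expv}, the power is $\beta(\mu_m/\varsigma_m)+o(1)$. This proves the claim for small $\eps$.

\emph{Step 2: one test for all parameter values.}
By Step 1 and a subsequence argument, there is an open ball $B$ centered at $(X,\sigma)$ such that the power is at least $\beta'$ on $B\times\A_m^{\delta_m}$ for all large $m$. Let $B^\circ$ be the concentric ball of half the radius. For each rational $\beta'$, countably many balls $B^\circ$ cover the set $\{\beta(\tau_p)>\beta'\}$. Enumerate all the resulting triples as $(\varphi^j,B_j,\beta_j)$.

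Let $j_m\to\infty$ so slowly that, for large $m$ and each $j\le j_m$, three conditions hold. The size of $\varphi_m^j$ on $\mathcal N_m(j_m)$ is at most $\alpha+1/j_m$. Its power on $B_j\times\A_m^{\delta_m}$ is at least $\beta_j$. The radius of $B_j^\circ$ exceeds the diameter of a grid cell.

Round $(\hat X,\hat\sigma)$ on a second, independent grid. Among the indices $j\le j_m$ for which $B_j^\circ$ contains the rounded point, take one with the largest $\beta_j$ and apply $\varphi_m^j$. Accept if there is no such index. With probability tending to one, uniformly under (ii), the rounded point is the rounded true parameter, which is independent of the data. The combined test is therefore valid. Its guaranteed power has lower limit at least $\beta_j$ whenever $(X,\sigma)\in B_j^\circ$. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
We build null errors that imitate the whole effect of $g$, except for the part seen by the instruments. The natural choice of such errors depends on the noise in the other rows, which (i) forbids. Step~4 removes that dependence by moving a small part of the noise into the design.

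Fix a small $\eps>0$ and $H$ with $J(H)\le\tau_p^2+\eps$. Let $\delta>0$ be small, depending on $\eps$ and $H$. All limits are taken along a subsequence.

\emph{Step 1: the prior.}
The quantity $J_m^\delta$ is nonincreasing in $\delta$. By Lemma~\ref{l:dual}, along a subsequence there are random designs $\xi^0\in\A_m^\delta\cap K^m$ for which the average in \eqref{dual} is at most $\tau_p^2+\eps+o(1)$. Let $\xi^\nu$ be $\xi^0$ thinned at rate $\nu$. In this proof, $Y^\nu$ has rows $\xi_i^\nu+\zeta_i$, where
\[
\zeta_i=\Delta_i+z_i,\qquad\Delta_i\sim N(0,\delta\Lambda),\quad z_i\sim N(0,\Lambda),
\]
and all these noise variables are independent. For a monomial $h$, the function
\[
R_{h,m}(\nu)=\frac1m\sum_i\M\bigl[\M(h(\xi_i^0)\,|\,Y^\nu_{-i})\bigr]^2
\]
is bounded. It is nonincreasing, since further thinning can be simulated from the data. By Helly's theorem, we may assume that these functions converge for all $h$. Fix a common continuity point $\nu\in(0,\delta)$ of their limits. Write $\xi=\xi^\nu$ and $Y=Y^\nu$, and let $G_i$ be the law of $\xi_i$ given $Y_{-i}$.

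The law $G_i$ is a mixture, with weights $\nu$ and $1-\nu$, of the point mass at zero and the law of $\xi_i^0$ given $Y_{-i}$. The data $Y_{-i}$ can be simulated from those used in \eqref{dual}. By the convexity of $\iota_H$, for small $\delta$,
\begin{equation}\label{info}
\limsup\frac1m\sum_i\M\iota_H(G_i)<\tau_p^2+2\eps .
\end{equation}

\emph{Step 2: two properties of the posterior.}

(P1) For every continuous $\rho$ on $\mathcal P(K)$, there are Lipschitz rules $\hat\rho$ that make
\[
\limsup\frac1m\sum_i\M\bigl(\hat\rho_i(Y)-\rho(G_i)\bigr)^2
\]
arbitrarily small.

First let $\rho(G)=\int h\,dG$ for a monomial $h$. Apply Theorem~\ref{th:stab} with noise covariance $(1+\delta)\Lambda$, gain $-(v-h(a))^2$, and the rule $\M(h(\xi_i)|Y^{\nu'}_{-i})$, where $1-\nu'=(1-\nu)(1-2/k)$. Integrate over the prior and subtract the Bayes risk given $Y_{-i}$. The mean square in (P1) is then at most $R_{h,m}(\nu)-R_{h,m}(\nu')$ plus an arbitrarily small term. By the choice of $\nu$, this is small for large $k$. Fix the randomization at a value no worse than the average. Sums and products of Lipschitz rules are Lipschitz, so the Stone--Weierstrass theorem proves (P1).

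(P2) If $F(a,y)$ and $F'(a,y)$ are continuous and polynomially bounded on $K\times\R^n$, then
\[
\frac1{m^2}\sum_{i,j}\M\bigl[\cov\bigl(F(\xi_i,y_i),F'(\xi_j,y_j)\,\big|\,Y\bigr)\bigr]^2\to0 .
\]

The diagonal terms contribute $O(1/m)$. For $i\ne j$, let $G_{ij}$ be the law of $(\xi_i,\xi_j)$ given all rows of $Y$ except these two. For $G\in\mathcal P(K^2)$, let $(a,a')\sim G$, let $(y,y')$ be its noisy version, and put $V_h(G)=\var\M(h(a)|y')$. We have
\[
\M V_h(G_{ij})\le\M\Bigl(\int h\,dG_i-\hat\rho_i(x^{j\to0})\Bigr)^2 .
\]
By (P1) and \eqref{lip}, the average of $\M V_h(G_{ij})$ over $i\ne j$ tends to zero.

The functions $V_h$ are continuous. If they all vanish at $G$, then $G$ is a product measure, because convolution with a normal law is injective. So, for a uniformly chosen pair $(i,j)$, every weak limit of the law of $G_{ij}$ is carried by product measures. Finally, $\M[\cov(F(a,y),F'(a',y')|y,y')]^2$ is continuous in $G$ by dominated convergence, and it vanishes at product measures. This proves (P2).

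\emph{Step 3: an ideal perturbation of the errors.}
Let $\mathcal S$ be the space of $\R^d$-valued polynomials $s(a,\zeta)$ that, for every fixed $a$, are orthogonal to the polynomials of degree at most $p$ in $\zeta\sim N(0,(1+\delta)\Lambda)$. Let $a\sim G$ and $y=a+\zeta$.

A square integrable function $\psi(y)$ is orthogonal to $\mathcal S$ if and only if, for $G$-almost every $a$, the Hermite coefficients of $\psi(a+\cdot)$ of order above $p$ vanish. This means that $\psi$ is a polynomial of degree at most $p$. Hence the functions $\M(s|y)$, $s\in\mathcal S$, are dense in the orthogonal complement of these polynomials, and
\[
\inf_{s\in\mathcal S}\M\bigl\|\M(f_H(a)-s(a,\zeta)\,|\,y)\bigr\|^2
=\max_{\deg\psi\le p}\M\bigl(2\psi(y)^\top f_H(a)-\|\psi(y)\|^2\bigr)\le\iota_H(G).
\]
For the last inequality, average $\psi$ over the noise component $\Delta$.

For fixed $s$, the expression under the infimum is continuous in $G$. By compactness and convexity, there are finitely many $s_l\in\mathcal S$ and a continuous partition of unity $(\rho_l)$ on $\mathcal P(K)$ such that, for every $G$, this expression at $s=\sum_l\rho_l(G)s_l$ is at most $\iota_H(G)+\eps$. Put
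\[
s_i^\circ=\sum_l\rho_l(G_i)s_l(\xi_i,\zeta_i),\qquad
I_Y=\frac1m\sum_i\bigl\|\M(f_H(\xi_i)-s_i^\circ\,|\,Y)\bigr\|^2,\qquad
I_\xi=\M(I_Y|\xi).
\]
Then
\begin{equation}\label{IY}
\M I_Y\le\tau_p^2+3\eps\ \text{ for large }m,\qquad\M|I_Y-I_\xi|\to0 .
\end{equation}
The first relation follows from \eqref{info}. For the second, the $i$th term of $I_Y$ is a fixed continuous function of $(G_i,y_i)$, polynomially bounded in $y_i$. It can be approximated in the mean by a finite sum of products $\rho(G_i)\chi(y_i)$ of bounded continuous functions. Now use (P1), and apply Lemma~\ref{l:conc}(b) given $\xi$.

\emph{Step 4: independent errors.}
We replace $\rho_l(G_i)$ by a function of $(\xi,\Delta_{-i})$. Let $\hat\rho$ be an approximation of $\rho_l$ from (P1). For fixed $\xi$, put $h_i(u)=\hat\rho_i(\xi+\sqrt{1+\delta}\,u)$, where $u$ has i.i.d.\ rows $N(0,\Lambda)$.

The arrays $\zeta/\sqrt{1+\delta}$ and $\Delta/\sqrt\delta$ have this law and correlation $\varrho=(\delta/(1+\delta))^{1/2}$. Let $\mathsf T$ be the Ornstein--Uhlenbeck operator with this correlation. It multiplies the Hermite component of degree $j$ by $\varrho^j$. Define
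\[
\tilde\rho_{il}=\sum_{j=0}^{N-1}\bigl((1-\mathsf T)^jh_i\bigr)(\Delta/\sqrt\delta).
\]
Then
\[
\M(\tilde\rho_{il}\,|\,\xi,\zeta)=\hat\rho_i(Y)-\bigl((1-\mathsf T)^Nh_i\bigr)(\zeta/\sqrt{1+\delta}).
\]
Let $W_j$ be the average over $i$ of the squared norms of the degree $j$ components of $h_i$. If $u$ and $u'$ have correlation $t$, then
\[
2\sum_j(1-t^j)W_j=\frac1m\sum_i\M\bigl(h_i(u)-h_i(u')\bigr)^2 .
\]
By \eqref{lip}, this is at most $L$ times the expected fraction of differing labels. That fraction tends to zero as $t\uparrow1$, uniformly in $m$ and $\xi$. So the tails of the bounded series $\sum_jW_j$ are uniformly small, and $\sum_j(1-\varrho^j)^{2N}W_j\to0$ uniformly as $N\to\infty$.

Thus $\M(\tilde\rho_{il}|\xi,\zeta)$ approximates $\rho_l(G_i)$ as well as we please in mean square, on average over $i$. For fixed $N$, the array $(\tilde\rho_{il})_i$ satisfies \eqref{lip} as a function of $\Delta$, because $\mathsf T$ preserves that property by coupling. Also, $\tilde\rho_{il}$ is free of $\Delta_i$.

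Next, expand $s_l$ in Hermite polynomials of the standardized $\zeta$. Evaluate them instead at the standardized $z$, and multiply the terms of degree $j$ by $(1+\delta)^{j/2}$. The resulting polynomial $\tilde s_l(a,z)$ is orthogonal to the polynomials of degree at most $p$ in $z$, and $\M(\tilde s_l(a,z)|\zeta)=s_l(a,\zeta)$. Put
\[
s_i^\bullet=\sum_l\tilde\rho_{il}\,\tilde s_l(\xi_i,z_i),\qquad
s_i^\sharp=\M(s_i^\bullet|\xi,\zeta)=\sum_l\M(\tilde\rho_{il}|\xi,\zeta)\,s_l(\xi_i,\zeta_i).
\]
The last equality holds because the rows of $\Delta$ are independent given $(\xi,\zeta)$. Given $\xi$, the difference $\M(\tilde\rho_{il}|\xi,\zeta)-\rho_l(G_i)$ is independent of $\zeta_i$. We can therefore fix the approximations so that
\begin{equation}\label{sharp}
\limsup\M\overline{\|s^\sharp-s^\circ\|^2}\le\eps^4 .
\end{equation}

Given $(\xi,\Delta)$, consider the independent errors $(z_i,\,m^{-1/2}s_i^\bullet+w_i)$, where the $w_i$ are fresh standard normal vectors. By the orthogonality of $\tilde s_l$, their moments up to order $p+1$ differ from the normal ones by $O(1/m)$, uniformly in $i$, $\xi$, and $\Delta$. Their densities are bounded away from zero on the unit ball. Add to each density, on that ball, the polynomial of degree at most $p+1$ that restores these moments and the total mass. Its coefficients are $O(1/m)$. For large $m$, we get probability densities that satisfy (i), and their moments of order $\ell$ tend uniformly to the normal ones. The correction has chi-squared divergence $O(m^{-2})$ per row. It changes the law of the sample by $o(1)$ in total variation, so we neglect it below.

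\emph{Step 5: two mixtures of models.}
Put $g_0(a)=H^\top a$ and $g_1=g$. For $j=0,1$, choose $a_i^0$ as the lexicographically least solution of
\[
a+m^{-1/2}QXg_j(a)=\xi_i+\Delta_i .
\]
A solution exists for large $m$, by linearity if $j=0$ and by Brouwer's theorem if $j=1$. For $j=1$, take model \eqref{model} with normal errors. For $j=0$, take the null model with parameter $X+H/\sqrt m$ and the errors of Step~4. If $\delta$ is small, both designs lie in $\A_m^\eps$ with probability tending to one. The null model then belongs to $\mathcal N_m(c)$, where $c$ is free of $\eps$.

Use the coordinates \eqref{yr} at $(X,\sigma)$. By \eqref{model2}, in both cases $Y=\xi+\zeta$. Apply Lemma~\ref{l:mix}(a) with $\delta$ small. Up to $\eps^2$ in total variation, the residuals in the two cases are
\[
r_i=m^{-1/2}\bigl(\Omega^{-1/2}g_0(\xi_i)+s_i^\bullet\bigr)+w_i,\qquad
r_i=m^{-1/2}\Omega^{-1/2}g_1(\xi_i)+w_i .
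\]
We make three replacements.

First, replace $s^\bullet$ by $s^\sharp$, using Lemma~\ref{l:mix}(b) given $(\xi,\zeta)$. To check its condition, fix also the independent copy. The inner product is then a finite sum of centered averages $m^{-1}\sum_i\tilde\rho_{il}\chi_{il}(\Delta_i)$. The conditional mean squares of $\chi_{il}$ average to $O_p(1)$, because all fourth moments are bounded. Lemma~\ref{l:conc}(b) shows that the inner product is $o_p(1)$.

Second, replace $s^\sharp$ by $s^\circ$. By \eqref{sharp}, this costs at most $\eps^2+o(1)$.

Third, replace both shifts by their conditional means given $Y$. Here the mean square of the inner product in Lemma~\ref{l:mix}(b) is $m^{-2}$ times the expected sum of squared conditional covariances. The factors $\rho_l(G_i)$ are bounded functions of $Y$, so this tends to zero by (P2).

Thus the two laws of the data are within $O(\eps^2)$ of laws $\mathbb Q_0$ and $\mathbb Q_1$ with the following structure. Under both, $Y$ has the same distribution. Given $Y$, the residuals are normal with identity covariance, and their two mean vectors are at distance $\sqrt{I_Y}$.

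\emph{Step 6: the power bound.}
Let $\varphi_m$ be any test of size at most $\alpha+\eps$ on $\mathcal N_m(c)$. Put $\varpi(t)=(\tau_p^2+4\eps-t)_+$. By \eqref{IY}, $\M\varpi(I_Y)\ge\eps$. Average the size and the power over the prior with weight $\varpi(I_\xi)$. Then replace $I_\xi$ by $I_Y$ using \eqref{IY}, and pass to $\mathbb Q_j$. Let $\phi_j(Y)$ be the conditional rejection probability under $\mathbb Q_j$, and let $\tilde{\M}$ be the expectation under the law of $Y$ reweighted in proportion to $\varpi(I_Y)$. For large $m$, uniformly in the test,
\[
\tilde{\M}\phi_0\le\alpha+O(\eps),\qquad
\mathrm{pow}_m(\varphi,\eps;X,\sigma)\le\tilde{\M}\phi_1+O(\eps).
\]
On the set $\{\varpi(I_Y)>0\}$, the Neyman--Pearson lemma gives
\[
\phi_1\le\Phi\bigl((\tau_p^2+4\eps)^{1/2}+\Phi^{-1}(\phi_0)\bigr).
\]
The right-hand side is increasing and concave in $\phi_0$. By Jensen's inequality,
\[
\mathrm{pow}_m(\varphi,\eps;X,\sigma)\le
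\Phi\bigl((\tau_p^2+4\eps)^{1/2}+\Phi^{-1}(\alpha+O(\eps))\bigr)+O(\eps).
\]
This holds for infinitely many $m$, which do not depend on the test. Choose $\eps_j\downarrow0$ and an increasing sequence of corresponding sample sizes $m_j$. Put $\delta_m=\eps_j$ for $m_{j-1}<m\le m_j$. If the size at $m_j$ exceeds $\alpha+\eps_j$, the same argument applies with the actual size in place of $\alpha$. A valid test has size at most $\alpha+o(1)$ on $\mathcal N_m(c)$, so (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stat}]
The gain of a rule with components in $\Theta$ is bounded. Its infimum over $\A_m$ is therefore at most its mean under the stationary process, plus $o(1)$. By the convexity of $\iota_H$, that mean is at most $\M\iota_H(G_0)$. Hence $J(H)\le\M\iota_H(G_0)$.

Conversely, let $G_i^k$ be the law of $\xi_i$ given $y_j$, $0<|j-i|\le k$. Let $\theta_i$ be the maximizer in the definition of $\iota_H(G_i^k)$, and put $\theta_i=0$ for the first and the last $k$ indices. For a fixed design, the expected gain in row $i$ is a continuous function of the rows $i-k,\dots,i+k$. Its stationary mean is $\M\iota_H(G_0^k)$. Typicality and uniform continuity give $J(H)\ge\M\iota_H(G_0^k)$. By the martingale convergence theorem, $G_0^k\to G_0$ almost surely as $k\to\infty$.
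\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ent}]
Put $f=f_{H_0}=\Omega^{-1/2}g^\perp$. By \eqref{gain} and (v), $\tau_p^2\le J(H_0)\le\tau_*^2$.

Assume the entropy condition. Use Steps 1 and 3 of the proof of Theorem~\ref{th:stab} with $k=3$ and the gain $-\|v-f(a)\|^2$. As the list, take an $\eps\sqrt m$-net of size $e^{o(m)}$ in $\{(f(\xi_i))_i:\xi\in\A_m\}$. After averaging over the random folds, we get bounded predictors $\psi_i(Y_{-i})$ with $\M\overline{\|\psi-f(\xi)\|^2}=O(\eps)$. For small $\delta$ and large $m$, this holds uniformly on $\A_m^\delta\cap K^m$. Use these predictors as polynomials of degree zero. Since $M(f^\top f_H)=\tau_*^2$, letting $\eps\to0$ gives $J(H)\ge\tau_*^2$ for every $H$.

Conversely, suppose that $\tau_p=\tau_*$ for some $\sigma$. Then $J(H_0)=\tau_*^2$. By \eqref{gain}, the array $(g^\perp(\xi_i))_i$ can be estimated from $Y$ with mean squared error $o(m)$, uniformly on $\A_m$. Take a maximal $\eps\sqrt m$-separated family of such arrays, with one design for each of them. It has at least $N_m(\eps)$ members, and they can be identified with error probability $o(1)$. For a uniformly chosen member, the mutual information with $Y$ is at most
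\[
\frac m2\max_{a\in K}a^\top\Lambda^{-1}a\le Cm/\sigma^2,
\]
where $C$ depends only on $K$ and $X$. Fano's inequality gives $\limsup m^{-1}\log N_m(\eps)\le C/\sigma^2$. If $\tau_p=\tau_*$ for all $\sigma$, this upper limit is zero.
\end{proof}

\end{document}
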